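# The price in additions of approaching Winograd's limit with nested DFT algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A trade-off between multiplications and additions is proved for nested Discrete Fourier Transform (DFT) algorithms. These have a single layer of multiplications, preceded and followed only by additions and subtractions. Winograd's lower limit $\mu(N)$ on their number of multiplications is slightly below $2N$. For $N$ a power of 2, a nested algorithm with $\mu(N)+k$ multiplications, $0\le k<N$, needs
$$\Omega\Big(\frac{N^2}{k+1}\log\frac{N}{k+1}\Big)-O(N\log N)$$
additions. For bounded $k$ the order $N^2\log N$ is attained. A similar bound, without the logarithmic factor and depending on the block structure of the DFT, is proved for every $N>4$ with $N\not\equiv2\pmod 4$. Consequently, for large sizes of this kind, a nested algorithm with $O(N\log N)$ additions uses at least $2N+N/(\log N)^{1+o(1)}$ multiplications. The proofs rest on the observation that almost minimal polynomial product algorithms have small displacement rank, which forces large determinants in their addition stages.

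## 1 Introduction

About a decade after the Fast Fourier Transform [1], Winograd showed how to collect all multiplications of a DFT algorithm in one layer [2]. He also showed that a linear number of them suffices [3]. The exact minimum $\mu(N)<2N$ was worked out in [3], [4], [5]. The classical algorithms attaining it need very many additions.

Stasiński [6] returned to the question of how far the number of multiplications $M$ can be reduced while the number of additions satisfies
$$A=O(N\log N).\tag{1}$$
Under an assumption on the density of certain primes he obtained $M=O(N\log^c\log N)$ for special sizes $N$, and he compared his practical algorithms with the theoretical limit. Recently the total cost has been reduced as well. With arbitrary complex constants it is $o(N\log N)$ [7], and Alman has lowered it to $O(N\sqrt{\log N})$; see the account in [8]. These results concern the sum of the two operation counts.

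This paper approaches the question of [6] from below. It is shown that a nested (single-layer) algorithm satisfying (1) stays a definite distance above Winograd's limit:
$$M\ge 2N+\Omega\Big(\frac{N}{\log N\,(\log\log N)^4}\Big)\qquad\text{for large }N\not\equiv2\pmod4.\tag{2}$$
The sizes covered include those built from many primes, for which polynomial transforms split the DFT into many small blocks. For powers of 2 the last term improves to $\Omega(N\log\log N/\log N)$. Both statements are special cases of the trade-offs in section 4. Algorithms with several layers of multiplications, such as those of [6] that use FFTs inside the blocks, are not covered.

The closest earlier work concerns exactly minimal algorithms. Winograd [9] proved that minimal algorithms for a product in a field extension are interpolation algorithms; related recent classifications are in [10]. Their matrices are of Vandermonde type, and the divisibility of such determinants by small primes is used in [11] to bound the divisions in Toom–Cook algorithms. Above the minimum, algorithms based on algebraic curves appear [12], and no general classification seems to be known. The argument given here does not need one.

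In section 2 the DFT is reduced to a product in a direct sum of fields. In section 3 the matrices of an almost minimal algorithm for that product are shown to have small displacement rank, a notion from [13]. Beckermann and Townsend [14] used small displacement rank to prove rapid decay of singular values. That mechanism, over the real and the $\ell$-adic numbers, is combined here with Morgenstern's determinant bound [15]. The longer proofs are in appendix A, and a matching algorithm is in appendix B.

## 2 Nesting and Winograd's limit

Let $\omega=\exp(-2\pi\mathrm i/N)$ and $\mathbf T=(\omega^{uv})_{u,v \bmod N}$. A *nested algorithm* is a factorization
$$\mathbf T=\mathbf E\cdot\mathbf H\cdot\mathbf D,\tag{3}$$
where $\mathbf H$ is a complex diagonal matrix of any size, and $\mathbf D,\mathbf E$ are integer matrices. The costs are as follows:

- $A$ is the number of additions and subtractions used to apply $\mathbf D$ and $\mathbf E$. Copying and sign changes are free. Integer multiples, including shifts, must be built from additions.
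- $M$ is the number of diagonal entries of $\mathbf H$ outside $\mathbb Q(\mathrm i)$. The other entries are free, and the magnitudes of the multipliers are unrestricted.

The group $G=(\mathbb Z/N)^*$ acts on $V=\mathbb Q^N$ by $P_\tau\mathbf e_v=\mathbf e_{\tau v}$. Decompose $V$ into irreducible submodules, called *blocks*. They correspond to the irreducible polynomial products of [6]. Omit the blocks on which $G$ acts trivially and, if $4\mid N$, those on which it acts by the nontrivial character modulo 4. These have size 1 and their multipliers are free. If $K_i$ are the sizes of the remaining blocks, Winograd's limit is
$$\mu(N)=\sum_i(2K_i-1).$$
Apart from the omitted blocks, this is the sum in Theorem 1 of [6]. For $N=2^s$, $s\ge2$, it equals $2N-s^2-s-2$, as in [5].

Write $M=\mu(N)+k$. Our bounds are trivial for $k>N$, so assume $k\le N$, and put
$$R=2^{A+2N}N^N,\qquad\text{so that}\quad\log_2R=A+O(N\log N).$$

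For a family $f=(f_j)$ of linear forms, $f_J$ denotes the subfamily with $j\in J$. For a real subspace $W$ of $\mathbb R^N$, $\operatorname{vol}(f|W)$ is the factor by which $f$ multiplies $(\dim W)$-dimensional volume on $W$. Rational subspaces are replaced here by their real spans.

Since $V=\bigoplus_{d\mid N}\mathbb Q[(\mathbb Z/d)^*]$, each primitive Dirichlet character modulo $N$ occurs in $V$ exactly once. Blocks of these characters are called *primitive*. They can be separated from the others without increasing the excess $k$.

> **Lemma 1:** We have $k\ge0$. Let $N>4$, let $U$ be a sum of $t$ primitive blocks, and let $n=\dim U$. Any generator of $U$ identifies it with a quotient of $\mathbb Q[G]$, a product of $t$ fields. There are rational forms $a_j,w_j$ on $U$ and elements $\beta_j\in U$ with
> $$xz=\sum_{j=1}^m a_j(x)w_j(z)\beta_j,\qquad m\le2n-t+k.\tag{4}$$
> For each of $f=a$ and $f=w$:
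>
> (i) There is an integer $1\le\Delta\le R$ such that all minors of $(f_j(x_i))$, for any $x_i\in U\cap\mathbb Z^N$, lie in $\Delta^{-1}\mathbb Z$.
>
> (ii) $\operatorname{vol}(f_J|W)\le R$ for all $J$ and all subspaces $W\subseteq U\otimes\mathbb R$.
>
> (iii) If $f_J$ is injective on an ideal $I$ of $U$, then $\operatorname{vol}(f_J|I)\ge R^{-2}$.

The proof uses the substitution method, familiar from [4], [16]. The $P_\tau$ are commuting orthogonal matrices. Hence multiplication by $\theta\in U$ is a normal operator, and its eigenvalues are $\sigma(\theta)$ for the $n$ complex embeddings $\sigma$ of the field factors of $U$.

## 3 Structure of almost minimal polynomial products

### 3.1 Displacement rank

With $b_j(y)=\operatorname{Tr}(y\beta_j)$, formula (4) takes the symmetric form
$$\operatorname{Tr}(xyz)=\sum_j a_j(x)\,b_j(y)\,w_j(z).\tag{5}$$
The trace form is nondegenerate, so $a$, $b$ and $w$ are injective. In this section $(f,g,h)$ is any ordering of $(a,b,w)$.

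Fix $\theta\in U$. Given nonzero rational pairs $(p_j,q_j)$, $j\in J$, the *displacement rank* of $g$ on $J$ is the rank of the forms
$$x\longmapsto q_jg_j(x)-p_jg_j(\theta x),\qquad j\in J.\tag{6}$$
For example, it is at most 1 if $g_j$ evaluates $x$, written as a polynomial in $\theta$ of degree below $n$, at the point $q_j/p_j$.

> **Lemma 2:** Suppose $\dim uU\ge n-e$ and $f_j(u)=f_j(\theta u)=0$ for $j\notin J$. Then $g_J$ and $h_J$ have rank at least $n-e$. For a common choice of pairs, both have displacement rank at most $|J|-n+e$ on $J$.

*Proof:* Let $J_0\subseteq J$ be the set where $(p_j,q_j)=(f_j(u),f_j(\theta u))$ is nonzero. If $h_{J_0}(z)=0$, then (5) gives $uz=0$. So $h_{J_0}$ has rank at least $n-e$. Again by (5),
$$\sum_{j\in J_0}\big[q_jg_j(x)-p_jg_j(\theta x)\big]h_j(z)=\operatorname{Tr}(\theta uxz)-\operatorname{Tr}(u\theta xz)=0 .$$
The vectors in brackets are thus orthogonal to $h_{J_0}(U)$, and span at most $|J_0|-n+e$ dimensions. Give the indices in $J\setminus J_0$ the pair $(1,0)$; each raises the rank by at most one. The roles of $g$ and $h$ can be exchanged. *Q.E.D.*

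Lemma 2 will describe about half of the multiplications. The next lemma carries the description to the other half, with the same $\theta$. Call $J$ *$r$-good* for $f$ if $|J|\le n+r$, $\operatorname{rank}f_J\ge n-r$, and $f$ has displacement rank at most $r$ on $J$ for some pairs.

> **Lemma 3:** Let $m\le2n+r$ and $t\le r$, and let $J$ be $r$-good for $f$. Then there is a set $J'$ with $J\cup J'=\{1,\dots,m\}$ and $|J\cap J'|\le4r$ that is $5r$-good for $g$ and for $h$, with common pairs.

*Proof:* Let $Y$ be the common kernel of the forms (6) for $f$, so $\dim Y\ge n-r$. For $j\in J$ there are linear forms $\psi_j$ on $Y$ with
$$(f_j(y),f_j(\theta y))=\psi_j(y)\,(p_j,q_j).$$
Their common kernel lies in $\ker f_J$, so their rank is at least $n-2r$.

For each field factor onto which $Y$ projects nontrivially, choose a rational form that factors through this projection and is nonzero on $Y$. There are at most $t\le r$ chosen forms. Take $S\subseteq J$ with $|S|\ge n-3r$ such that the $\psi_j$, $j\in S$, are independent modulo the chosen forms.

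No chosen form vanishes identically on $\ker\psi_S$, so all of them are nonzero at some $u\in\ker\psi_S$. Then $uU\supseteq Y$. Apply Lemma 2 with $e=r$ to the complement $J'$ of $S$. Here $|J'|\le n+4r$ and $|J\cap J'|=|J|-|S|\le4r$. *Q.E.D.*

### 3.2 Choice of the multiplier

When there are many blocks, one $\theta$ must serve a fixed share of them at once. For a field factor $F$ of $U$, let $s_F$ be the number of its embeddings with $|\sigma(\theta)|<1/2$, and let $l_F$ be the number with $|\sigma(\theta)|>2$.

> **Lemma 4:** There is an absolute constant $\delta>0$ with the following property. If $n\ge120t$, there are $y_0,y_1\in U$, with $y_0$ invertible, such that $b_j(y_0)=b_j(y_1)=0$ for at least $n-60t$ indices $j$, and $\theta=y_1/y_0$ satisfies
> $$\sum_F\min(s_F,l_F)\ge\delta n.$$

The proof uses the isotropic rescaling of Barthe [17] and Forster [18].

## 4 Additive complexity

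Below, $c$ and $C$ denote positive absolute constants, which may differ between statements.

### 4.1 Trade-off for general sizes

Let $n$ be the number of primitive characters modulo $N$, and let $t$ be the number of primitive blocks. The function $n$ is multiplicative, with values $p-2$ at a prime $p$ and $p^{e-2}(p-1)^2$ at $p^e$, $e\ge2$. For $N\not\equiv2\pmod4$ this gives
$$n\ge c\,\varphi(N)^2/N=\Omega\big(N/(\log\log N)^2\big).\tag{7}$$
For $N\equiv2\pmod4$ there are no primitive characters, which is why these sizes are excluded.

> **Theorem 1:** Let $N>4$ and $N\not\equiv2\pmod4$. Every nested algorithm with $\mu(N)+k$ multiplications satisfies
> $$A\ge c\,\frac{n^2}{k+t}-CN\log N .$$

For a prime $N$ we have $n=N-2$ and $t=N^{o(1)}$. So for fixed $0<\varepsilon<1$, a nested algorithm with at most $2N+N^{1-\varepsilon}$ multiplications needs $\Omega(N^{1+\varepsilon})$ additions.

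### 4.2 Fast algorithms

The sizes in [6] are chosen to make the blocks small, which makes $t$ large. However, $t$ can never be as large as $N$ divided by a fixed power of $\log N$ once $N$ is large. This leads to the following result.

> **Theorem 2:** Fix $B\ge1$. For all sufficiently large $N\not\equiv2\pmod4$, every nested algorithm with $A\le N\log^BN$ satisfies
> $$M\ge2N+c\,\frac{n^2}{A+N\log N}.$$

Together with (7) this gives (2). For comparison, the 65520-point algorithm of [6] has 131410 multipliers, while $2N=131040$. Theorem 2 is asymptotic and makes no claim about this particular size.

### 4.3 Powers of two

Here a logarithmic factor can be gained, and the bound becomes sharp at Winograd's limit.

> **Theorem 3:** Let $N=2^s$, $s\ge5$. Every nested algorithm with $\mu(N)+k$ multiplications, $0\le k<N$, satisfies
> $$A\ge c\,\frac{N^2}{k+1}\log\frac N{k+1}-CN\log N .$$
> There is a nested algorithm with $k=0$ and $A=O(N^2\log N)$.

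It is remarked in [6] that Winograd's minimal algorithms use more additions than the defining formula. For large powers of 2, Theorem 3 shows that this is unavoidable for nested algorithms, even with any fixed number of extra multiplications.

## 5 Conclusion

For nested algorithms of large size $N\not\equiv2\pmod4$, a quasi-linear number $N\log^{O(1)}N$ of additions forces more than $2N$ multiplications, although fewer than $2N$ are possible in principle. For powers of 2, attaining the limit with a nested algorithm costs $\Theta(N^2\log N)$ additions.

The trade-off is not shown to be sharp for growing $k$. In particular, the theorems do not exclude $(2+o(1))N$ multiplications under condition (1). Sizes $N\equiv2\pmod4$ and algorithms with several layers of multiplications also remain open.

## Appendix A Proofs

### Proof of Lemma 1

*The bilinear map.* Let $L=\mathbb Q(\omega)$ and $L_0=L\cap\mathbb Q(\mathrm i)$. For $x,z\in V$, let $\Gamma(x,z)$ be the class of $z^{\mathsf T}\mathbf Tx$ in $L/L_0$. For now, let $a_j$ be the rows of $\mathbf D$, and $w_j$ the columns of $\mathbf E$, that belong to the $M$ counted multipliers. Reduce (3) modulo $\mathbb Q(\mathrm i)$ and apply a $\mathbb Q$-linear retraction $\mathbb C/\mathbb Q(\mathrm i)\to L/L_0$. This gives
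$$\Gamma(x,z)=\sum_{j=1}^M a_j(x)w_j(z)\gamma_j,\qquad\gamma_j\in L/L_0.\tag{8}$$

The map $\Gamma$ is symmetric, and $\Gamma(P_\tau x,z)=\tau\Gamma(x,z)$, where $\tau$ acts by $\omega\mapsto\omega^\tau$. Hence different isotypic components of $V$ are $\Gamma$-orthogonal.

We have $\Gamma(x,\cdot)=0$ exactly when $\mathbf Tx\in L_0^N$. As $\mathbf T$ is invertible, this means $P_\tau x=x$ for every $\tau$ fixing $L_0$. So the radical of $\Gamma$ is the sum $V_0$ of the omitted blocks.

By the normal basis theorem, $L\cong\mathbb Q[G]$. Therefore, on the isotypic component of a non-omitted field factor $F$ of $\mathbb Q[G]$, the map $\Gamma$ is a nondegenerate $F$-bilinear form.

Write $V=V_0\oplus U\oplus U'$, where $U'$ has dimension $n'$ and consists of $t'$ blocks. Then $\mu(N)=2n-t+2n'-t'$.

*Counting the multiplications spent on $U'$.* We claim that on any $d$-dimensional subspace $X\subseteq U'$, at least $2d-t'$ of the forms $a_j$ are nonzero.

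The map $a$ is injective on $U'$. Choose $d$ of its forms that are independent on $X$, and take the dual basis of $X$. Keep a basis vector only if it is outside the submodule generated by the earlier ones. At most $t'$ vectors are kept, and they generate $\hat X=\mathbb Q[G]X$.

At least $d-t'$ of the chosen forms vanish on all kept vectors. Remove their indices from $\{j:a_j|_X\ne0\}$ and call the rest $J$. If $z\in U'$ and $w_J(z)=0$, then $\Gamma(\hat X,z)=0$ by (8). The annihilator of $\hat X$ in $U'$ has codimension $\dim\hat X\ge d$. So $|J|\ge d$, which proves the claim. By symmetry the claim holds for $w$ too.

The matroid union theorem [19] gives disjoint sets $S_1,S_2$, with $a_{S_1}$ and $w_{S_2}$ each independent on $U'$, such that
$$|S_1|+|S_2|=\min_J\big(M-|J|+\operatorname{rank}a_J|_{U'}+\operatorname{rank}w_J|_{U'}\big).$$
The claim for $X=U'\cap\ker a_J$ gives $M-|J|\ge2(n'-\operatorname{rank}a_J|_{U'})-t'$, and likewise for $w$. Averaging the two inequalities yields $|S_1|+|S_2|\ge2n'-t'$. The case $U=0$ shows that $k\ge0$.

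*Substitution.* The orthogonal projector onto a sum of isotypic components, multiplied by $|G|$, is an integer combination of the $P_\tau$. Every such sum is therefore spanned by integer vectors of length at most $N$.

Choose $|S_1|$ such vectors $u_i\in U'$ on which $a_{S_1}$ has a nonzero determinant, of absolute value $\Delta$. For $x\in U$, let $u(x)$ be their unique combination with $a_{S_1}(x+u(x))=0$. Define $v(z)$ in the same way from $w_{S_2}$, and put
$$a'_j(x)=a_j(x+u(x)),\qquad w'_j(z)=w_j(z+v(z)).$$

Insert $x+u(x)$ and $z+v(z)$ into (8). The left side becomes $\Gamma(x,z)+\Gamma(u(x),v(z))$, and the idempotent of $U$ removes the second term. On the right, at most $M-(2n'-t')=2n-t+k$ terms remain. For a generator $u_0$ of $U$ we have $\Gamma(xu_0,zu_0)=xz\,\Gamma(u_0,u_0)$, and $\Gamma(u_0,u_0)$ is nonzero in every factor of $U$. This gives (4) with the forms $a',w'$.

*Sizes.* Every minor of $a$ is at most $2^A$ in absolute value [15], because adjoining a sum or difference of two computed forms at most doubles the largest minor. There are at most $2^{M+N}\le2^{4N}$ minors, so every exterior power of $a$ has norm at most $2^{A+2N}$.

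For $J$ of size $d$ disjoint from $S_1$, column operations give
$$\Delta\,\big|\det a'_J(x_1,\dots,x_d)\big|=\big|\det a_{J\cup S_1}(x_1,\dots,x_d,u_1,u_2,\dots)\big|.$$
Integer $x_i$ give the integrality in (i). For an orthonormal basis of $W$, summing squares over $J$ gives $\Delta\operatorname{vol}(a'|W)\le R$. This proves (ii), and for $d=0$ it gives $\Delta\le R$.

For (iii), take an integer basis of $I$ with lengths at most $N$. It spans a volume at most $N^N\le R$, while its image has a minor of absolute value at least $1/\Delta\ge1/R$. The same arguments apply to $w$. *Q.E.D.*

### Proof of Lemma 4

On each factor $F$, of degree $n_F$, choose $d_F=\min(60,n_F)$ independent rational forms. Let $d=\sum d_F\le60t$. Complete these forms to a basis of $U^*$ by $n-d$ of the $b_j$, and let $Y$ be the common kernel of those $b_j$. The chosen forms restrict to a basis of $Y^*$.

Each chosen form on $F$ is a complex combination of embeddings of $F$. Expanding a determinant, we find a basis of $Y^*\otimes\mathbb C$ consisting of $d_F$ embeddings of each $F$. All its Galois conjugates are bases too, and each embedding of $F$ belongs to a fraction $d_F/n_F$ of them.

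For a positive definite form $Q$ on $Y^*\otimes\mathbb R$, extended as a Hermitian form, put
$$\Phi(Q)=\sum_F\frac{d_F}{n_F}\sum_{\sigma\text{ of }F}\ln Q(\sigma|_Y)-\ln\det Q .$$
Hadamard's inequality, averaged over the conjugate bases, shows that $\Phi$ is bounded below. Choose $Q$ within $0.09$ of the infimum, and use coordinates in which it is the identity.

Let $v_\sigma\in\mathbb C^d$ be $\sigma|_Y$ scaled to unit length, and let $\Pi_\sigma=\operatorname{Re}(v_\sigma v_\sigma^*)$. This matrix is positive semidefinite, with trace 1 and rank at most 2. For real $y$, the value $y^{\mathsf T}\Pi_\sigma y$ is a fixed positive multiple of $|\sigma(y)|^2$.

Let $n_F\ge60$, and let $\Pi_F$ be the mean of $\Pi_\sigma$ over the embeddings of $F$. Then $\|\Pi_F\|\le1/40$. Indeed, if $e^{\mathsf T}\Pi_Fe>1/40$ for a unit vector $e$, subtracting $ee^{\mathsf T}/3$ from $Q$ would change $\Phi$ by at most
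$$-\tfrac13\cdot\tfrac{60}{40}+\ln\tfrac32<-0.09 .$$
So $\operatorname{tr}\Pi_F^2\le1/40$, and at least half of the ordered pairs of embeddings of $F$ satisfy $\operatorname{tr}(\Pi_\sigma\Pi_{\sigma'})\le1/20$.

For such a pair, let $e_0,e_1$ be leading unit eigenvectors of $\Pi_\sigma,\Pi_{\sigma'}$. Their eigenvalues are at least $1/2$, hence
$$e_0^{\mathsf T}\Pi_{\sigma'}e_0\le0.1,\qquad e_1^{\mathsf T}\Pi_\sigma e_1\le0.1 .$$
Take independent standard Gaussian vectors $y_0,y_1\in Y\otimes\mathbb R$. The sum of the ranges of the two matrices has dimension at most 4. So, with probability at least an absolute constant $\delta_0>0$, the projections of $y_0,y_1$ onto it are within $0.01$ of $e_0,e_1$. In that event
$$\Big|\frac{\sigma(y_1)}{\sigma(y_0)}\Big|\le\frac{\sqrt{0.1}+0.01}{\sqrt{0.5}-0.01}<\frac12,\qquad\Big|\frac{\sigma'(y_1)}{\sigma'(y_0)}\Big|>2 .$$

Thus the expectation of $s_Fl_F$ is at least $\delta_0n_F^2/2$. We have $\min(s_F,l_F)\ge s_Fl_F/n_F$, and the factors with $n_F\ge60$ have total degree at least $n/2$. Hence some pair $y_0,y_1$, with all $\sigma(y_0)\ne0$, gives $\sum_F\min(s_F,l_F)\ge\delta_0n/4$. All conditions involved are open, so the pair can be taken in $Y$. *Q.E.D.*

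### Proof of Theorem 1

If $n<120t$ the statement is trivial. Otherwise apply Lemma 1 to the sum of all primitive blocks, take $\theta$ from Lemma 4, and put $r=k+60t$.

*Displacement on all indices.* Lemma 2, with $f=b$, $u=y_0$ and $e=0$, gives a set $J_1$ that is $r$-good for $a$ and $w$. Applying Lemma 3 with $f=w$, then $f=a$, then $f=b$ gives:

- $J_2$, which is $5r$-good for $a$ and $b$;
- $J_3$, which is $25r$-good for $b$ and $w$;
- $J_4$, which is $125r$-good for $a$ and $w$.

An index outside $J_1\cup J_4$ lies in $J_2\cap J_3$, so there are at most $20r$ such indices. Use the pairs of $J_1$ on $J_1$, those of $J_4$ on $J_4\setminus J_1$, and $(1,0)$ elsewhere. With these common pairs, $a$ and $w$ have displacement rank at most $\rho=146r$ on the whole index set.

*Splitting the indices.* Let $J^-=\{j:|q_j|\le|p_j|\}$, and let $J^+$ be its complement. Let $I^+$ be the ideal generated by $X=\ker a_{J^-}$, and let $I^-$ be the complementary ideal. Then $a_{J^-}$ is injective on $I^-$. If $z\in I^+$ and $w_{J^+}(z)=0$, then $Xz=0$ by (4), so $z=0$. Thus $w_{J^+}$ is injective on $I^+$.

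By Lemma 4, one of two cases occurs.

1. The ideal $I=I^-$ has at least $\delta n/2$ embeddings with $|\sigma(\theta)|>2$. Let $W$ be their real invariant subspace. Put $f=a_{J^-}$, $\eta=(\theta|_W)^{-1}$ and $\Lambda=\operatorname{diag}(q_j/p_j)$.
2. The ideal $I=I^+$ has at least $\delta n/2$ embeddings with $|\sigma(\theta)|<1/2$. Let $W$ be their real invariant subspace. Put $f=w_{J^+}$, $\eta=\theta|_W$ and $\Lambda=\operatorname{diag}(p_j/q_j)$.

In both cases $\nu=\dim W\ge\delta n/2$ and $\|\Lambda\|\le1$, and normality gives $\|\eta\|\le1/2$. Moreover, $f=\Lambda f\eta$ on a subspace of $W$ of codimension at most $\rho$.

*Volumes.* Let $\kappa=\lfloor\nu/(2\rho)\rfloor$. Iterating, $f=\Lambda^\kappa f\eta^\kappa$ on a subspace $W'$ of dimension at least $\nu-\kappa\rho\ge\nu/2$. By Lemma 1(ii),
$$\operatorname{vol}(f|W')\le R\,2^{-\kappa\nu/2}.$$
Let $W''$ be the orthogonal complement of $W'$ in $I\otimes\mathbb R$. Parts (ii) and (iii) give
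$$R^{-2}\le\operatorname{vol}(f|I)\le\operatorname{vol}(f|W')\operatorname{vol}(f|W'')\le R^2\,2^{-\kappa\nu/2}.$$
Hence $4\log_2R\ge\nu^2/(4\rho)-\nu/2$, which is the required bound. *Q.E.D.*

### Proof of Theorem 2

The number of blocks of $\mathbb Q[(\mathbb Z/d)^*]$ is $\sum_\chi1/\varphi(\operatorname{ord}\chi)$. The character group has a cyclic direct factor of order $\lambda=\lambda(d)$, Carmichael's function. The order of $\chi$ is a multiple of the order of its component in that factor. So the sum is at most $\varphi(d)/\lambda$ times the number of divisors of $\lambda$, and hence at most $2\varphi(d)/\sqrt\lambda$.

Erdős, Pomerance and Schmutz [20] proved that $\lambda(d)>(\log d)^{c\log\log\log d}$ for all large $d$. Apply this to the divisors $d\ge\sqrt N$ of $N$, and use $\sum_{d\mid N}\varphi(d)=N$. The smaller divisors contribute at most $N^{1/2+o(1)}$ blocks. For large $N$ the total number of blocks of $V$ is therefore
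$$t_0\le3N/\log^{B+1}N.$$

Now $\mu(N)\ge2N-2t_0$ and $t\le t_0$. By Theorem 1,
$$M-2N\ge(k+t)-3t_0\ge\frac{cn^2}{A+CN\log N}-3t_0 .$$
By (7) the fraction is $\Omega\big(N/(\log^BN\,(\log\log N)^4)\big)$, so it dominates $3t_0$. *Q.E.D.*

### Proof of the lower bound in Theorem 3

In this proof $n=N/8$. Let
$$u_0=\mathbf e_1+\mathbf e_{-1}-\mathbf e_{1+N/2}-\mathbf e_{-1+N/2}.$$
Since $5^n\equiv1+N/2\pmod N$, we have $P_5^nu_0=-u_0$. The vectors $P_5^iu_0$, $0\le i<n$, are orthogonal and have length 2. They span a primitive block $U\cong\mathbb Q(\xi)$, where $\xi^n=-1$, and they correspond to the basis $\xi^i$ of $\mathbb Z[\xi]$. Apply Lemma 1 with $t=1$.

Take a 3-dimensional subspace on which $n-3$ of the $b_j$ vanish. Choose $y_0\ne0$ and $y_1$ in it with $\theta=y_1/y_0\notin\mathbb Q(\mathrm i)$. By Lemma 2, on the remaining indices $w$ has rank $n$ and displacement rank at most $r=k+2$.

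Keep a set $J$ of $n$ of these indices such that $w_J$ is invertible, and let $\mathfrak d$ be its determinant in the basis $\xi^i$. By Lemma 1, $\Delta^2\mathfrak d$ is a nonzero integer of absolute value at most $2^nR^3$. We show that it is highly divisible.

*Normalization at a prime.* Let $\ell\equiv5\pmod8$ be prime. It generates the subgroup of $(\mathbb Z/2n)^*$ whose fixed field is $\mathbb Q(\mathrm i)$. Hence
$$\mathbb Z[\xi]\otimes\mathbb Z_\ell=O_1\times O_2,$$
where $O_1$ is the ring of integers of an unramified extension $F_1$ of $\mathbb Q_\ell$ of degree $n/2$. The image of $\theta$ in $F_1$ is not fixed by Frobenius, so it is outside $\mathbb Q_\ell$.

Write this image as $\alpha+\ell^v\eta$, where $\alpha$ is a nearest point of $\mathbb Q_\ell$ and $\eta$ is a unit. The residue of $\eta$ is outside $\mathbb F_\ell$, since otherwise a nearer point would exist.

On $F_1$, the forms (6) are the displacement forms for $\eta$ with the pairs $(\ell^vp_j,\ q_j-\alpha p_j)$. Scale each new pair to lie in $\mathbb Z_\ell^2\setminus\ell\mathbb Z_\ell^2$, and call it $(p_j,q_j)$ again.

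*Divisibility.* Put $\kappa=\lfloor n/(4r(\ell+1))\rfloor$ and $d=\kappa(\ell+1)$. Consider those $z\in F_1$ for which the displacement forms vanish at $z,\eta z,\dots,\eta^{d-1}z$. They form a subspace of dimension at least $n/2-dr\ge n/4$. For such $z$ and each $j\in J$, the sequence $(w_j(\eta^iz))_{0\le i\le d}$ is a multiple of $(p_j^{d-i}q_j^i)_{0\le i\le d}$. Therefore any binary forms $\Phi,\Psi$ of degree $d$ satisfy
$$\Psi(p_j,q_j)\,w_j\big(\Phi(1,\eta)z\big)=\Phi(p_j,q_j)\,w_j\big(\Psi(1,\eta)z\big).$$

Take
$$\Phi=(pq^\ell-p^\ell q)^\kappa,\qquad\Psi=(q^2-2p^2)^{d/2}.$$
Then $\ell^\kappa$ divides $\Phi(p_j,q_j)$, while $\Phi(1,\eta)$ is a unit. The value $\Psi(p_j,q_j)$ is a unit because 2 is not a square modulo $\ell$. Put $\epsilon=\Psi(1,\eta)/\Phi(1,\eta)\in O_1$. On a subspace $W'\subseteq F_1$ of dimension at least $n/4$ we obtain
$$w_J(z')=\Lambda\,w_J(\epsilon z'),$$
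where $\Lambda$ is diagonal with entries in $\ell^\kappa\mathbb Z_\ell$.

Extend a basis of $W'\cap O_1$ to a $\mathbb Z_\ell$-basis of $O_1\times O_2$. In this basis the determinant of $w_J$ is $\mathfrak d$ times a unit. Expand it by Laplace's rule along the columns from $W'$. By Lemma 1(i) and multilinearity, their minors lie in $\ell^{\kappa n/4}\Delta^{-1}\mathbb Z_\ell$, and the complementary minors lie in $\Delta^{-1}\mathbb Z_\ell$. So $\ell^{\kappa n/4}$ divides $\Delta^2\mathfrak d$.

*Summation.* Use $\lfloor x\rfloor\ge x/2$ for $x\ge1$, and Mertens' theorem for the progression $5\bmod8$:
$$\ln(2^nR^3)\ge\frac{n^2}{32r}\sum_{\substack{\ell\equiv5\ (8)\\ \ell+1\le n/(4r)}}\frac{\ln\ell}{\ell+1}=\frac{n^2}{32r}\Big(\frac14\ln\frac nr+O(1)\Big).$$
This proves the bound when $n/r$ exceeds a suitable constant. Otherwise the main term in Theorem 3 is $O(N)$ and the bound is trivial. *Q.E.D.*

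## Appendix B An algorithm at the limit

The upper bound in Theorem 3 follows by counting additions in the classical construction, compare [5]. Let $N=2^s$. The orbits of $G$ consist of the indices $vN/2^e$ with $v$ odd, for $0\le e\le s$.

For $3\le d\le e$ and $\varepsilon=\pm1$, define a vector $u$ supported on orbit $e$. It has the values $1,\varepsilon,-1,-\varepsilon$ at
$$v\equiv1,\ -1,\ 1+2^{d-1},\ -1+2^{d-1}\pmod{2^d},$$
respectively, and is zero elsewhere. The vectors $P_5^iu$, $0\le i<K=2^{d-3}$, span a block $(e,d,\varepsilon)$. Together with the omitted characters on each orbit, they form an orthogonal basis of $V$ with entries $0,\pm1$. Taking this basis as the rows of $\mathbf D_0$ gives $\mathbf T=\mathbf D_0^{\mathsf T}\mathbf H_0\mathbf D_0$, where the outer factors cost $O(N^2)$ additions.

The omitted blocks give a part of $\mathbf H_0$ of order $O(s)$ with entries in $\mathbb Q(\mathrm i)$. It needs only free multipliers and $O(s^2)$ additions.

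Between orbits $e$ and $e'$, the entries of $\mathbf T$ are either rational or primitive $2^{e+e'-s}$-th roots of unity. In the latter case their span contains only characters of conductor $2^{e+e'-s}$. So block $(e,d,\varepsilon)$ is coupled only to block $(s+d-e,d,\varepsilon)$. By the Galois action, the coupling is a $K\times K$ Hankel matrix $(h_{i+j})$.

Solving a Vandermonde system gives constants $c_\alpha$ with
$$h_{i+j}=\sum_{\alpha=1}^{2K-1}c_\alpha\,\alpha^i\alpha^j .$$
This uses $2K-1$ multipliers. The matrix $(\alpha^j)$ and its transpose can each be applied with $O(K^2)$ additions and $O(K^2)$ multiplications by integers below $2K$. Each such multiplication takes $O(\log N)$ additions. Since $\sum K^2\le N^2$, the algorithm has $A=O(N^2\log N)$ and $M\le\mu(N)$. By Lemma 1, $M=\mu(N)$. *Q.E.D.*
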